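# The Bound $\sqrt r\,\log(1/\varepsilon)$ for Homogeneous Cone Programming Is Nearly Optimal under a Sequentiality Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started at a central point, interior-point algorithms gain $L$ binary digits of accuracy over a homogeneous cone of rank $r$ in $O(\sqrt r\,L)$ iterations. We show that this whole product is nearly optimal, provided that long computations with small memory admit no general polynomial parallel speedup. Under this hypothesis, for all $\theta>0$ and $\gamma\in(0,1)$, no circuits of polynomial size and depth $(\sqrt r\,L)^{1-\gamma}$ solve the problems with $L=\lceil r^\theta\rceil$. For $\theta\le1/2$ the same holds for symmetric cones. The proof is an unconditional reduction. For fixed $\delta>0$ and any $D\le T$, it encodes $T$ steps of a computation on $n$ bits in a problem with $r=n^{O(1)}D^{2+\delta}$ and $L=O((T/D)\log(nT))$. The rank is independent of $T$ because the same semidefinite blocks are reused at every scale, with the help of one nonsymmetric cone of rank four.

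**Key words.** homogeneous cone programming, interior-point algorithm, iteration complexity, parallel complexity, sums of squares

**AMS subject classifications.** 90C25, 90C51, 90C60, 68Q17

## 1. Introduction.

The basic estimate of interior-point theory is a product. With a barrier of parameter $r$, the duality gap is reduced by the factor $\varepsilon=2^{-L}$ in $O(\sqrt r\,L)$ iterations [17]. For a homogeneous cone the best parameter is the rank [11], and Chua [7] used Vinberg's $T$-algebras [23] to obtain primal-dual algorithms with this bound. The bound does not involve the dimension, which may be far larger than the rank. This paper asks whether an algorithm of any design can do substantially better.

Earlier lower bounds are of three kinds. The first restricts the trajectory. Nesterov and Todd [18] showed that short-step primal-dual methods need order $\sqrt r\,L$ steps, and Allamigeon, Gaubert, and Vandame [1] treated methods that stay in a wide neighborhood of the central path. The second hides the problem behind an oracle [5, 16], so it does not apply to algorithms that read the data.

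The third encodes a computation in the problem. Linear programming is P-hard [8], but in the natural encoding an error can double at each step [12, section 2.2]. Each digit of accuracy then accounts for only a bounded number of steps. Kalai, Raz, and Regev [14], using the no-signaling proofs of [15], avoided this growth with linear programs of quasi-polynomial size.

Our result is of the third kind. An iteration count is meaningful only if the power of an iteration is limited. For example, the algorithm of [13] has logarithmically many outer iterations, each with a long inner loop. We allow an iteration to be any computation of polynomial work and polylogarithmic parallel depth, which includes solving Newton systems. We assume that computations with small memory cannot all be parallelized (Hypothesis 1).

Under this hypothesis we prove that $\sqrt r\,L$ cannot be replaced by $(\sqrt r\,L)^{1-\gamma}$ along any curve $L=\lceil r^\theta\rceil$ with $\theta>0$ (Theorem 2). For $\theta\le1/2$ this already holds for products of semidefinite and second-order cones. In particular, the cost $\sqrt r$ cannot be amortized over the digits. Even after a number of preparatory iterations polynomial in $r$, no algorithm for homogeneous cones gains a digit in every $r^{1/2-\gamma}$ iterations (Corollary 1). Separate lower bounds for the two factors would not give this, since they are consistent with a complexity of $\sqrt r+L$. We also show, unconditionally, that approximation is P-hard at rank six (Theorem 3).

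The proof has two parts. The first checks one step of a computation with a semidefinite block of order about $D$, while errors grow only by a factor $1+1/D$. The idea of controlling error growth through an encoding of the whole state comes from [14, 15]. Our encoding is a fingerprint as in [6], built with Ta-Shma's amplification [22]. With one block for each of $T$ steps we would have $r\approx TD$ and $L\approx T/D$, which gives only the lower bound $\sqrt{rL}$.

The second part, which is the main contribution, reuses the blocks. The check for one step is written as a quartic form. Many steps are packed as successive digits of its arguments, so that the earliest error dominates. The interference between digits is bounded by one homogeneous cone of rank four. About $D$ blocks then suffice for any $T$, and $r\approx D^2$.

Section 2 fixes the problem and the model of computation. Section 3 constructs the fingerprint, and section 4 shows how blocks are reused. The lower bounds are proved in section 5.

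## 2. Centered problems and parallel algorithms.

Let $\mathcal K$ be an open homogeneous cone of rank $r$. Its $T$-algebra provides a unit $\mathbf e$, an inner product, and a trace $\operatorname{tr}\mathbf x=\langle\mathbf e,\mathbf x\rangle$ with $\operatorname{tr}\mathbf e=r$; see [7, section 2].

**Definition 1** (centered problem). *A centered problem has the form*
$$
\mathrm{opt}=\min\{\operatorname{tr}\mathbf x:\ \mathbf x\in\mathbf e+\mathcal L,\ \mathbf x\in\operatorname{cl}\mathcal K\},
$$
*where $\mathcal L$ is a linear subspace. To solve it to $L$ digits is to find a number in $[\mathrm{opt},\mathrm{opt}+2^{-L}r]$.*

The dual variable $\mathbf s$ ranges over the points of $\mathbf e+\mathcal L^\perp$ in the closed dual cone. The pair $(\mathbf e,\mathbf e)$ is on the central path and has duality gap $r$. From it, the short-step and predictor-corrector algorithms of [7] reach a feasible pair with $\langle\mathbf x,\mathbf s\rangle\le2^{-L}r$ in $O(\sqrt r\,L)$ iterations. The number $\operatorname{tr}\mathbf x$ then solves the problem to $L$ digits.

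### 2.1. Three families of cones.

We use only products of the following cones. The positive definite cone of order $k$ has rank $k$ and the usual unit and trace. The Lorentz cone $\{(x_0,\bar x):x_0>\|\bar x\|\}$ has rank two, unit $(1,0)$, and trace $2x_0$.

For the third family, take Euclidean spaces $\mathbb E_1,\mathbb E_2,\mathbb E_3$. For $1\le i\le j\le4$ put
$$
\mathfrak A_{ij}=\mathbb E_i\otimes\cdots\otimes\mathbb E_{j-1},\qquad \mathfrak A_{ii}=\mathbb R .
$$
Each $a\in\mathfrak A_{ij}$ defines the map $[a]:\mathfrak A_{j4}\to\mathfrak A_{i4}$, $z\mapsto a\otimes z$. Let $\mathfrak T$ be the space of block upper triangular operators on $\bigoplus_i\mathfrak A_{i4}$ with blocks $[t_{ij}]$, and let $\mathfrak H=\{\mathbf t+\mathbf t^{\mathsf T}:\mathbf t\in\mathfrak T\}$.

**Definition 2** (chain cone). *The chain cone of $(\mathbb E_1,\mathbb E_2,\mathbb E_3)$ is the set of positive definite members of $\mathfrak H$.*

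For $a\in\mathfrak A_{ij}$ and $j\le k$ we have
$$
[a][b]=[a\otimes b]\quad(b\in\mathfrak A_{jk}),\qquad
[a]^{\mathsf T}[b]=[a\lrcorner b]\quad(b\in\mathfrak A_{ik}),
$$
where $a\lrcorner b\in\mathfrak A_{jk}$ contracts $a$ with the leading factors of $b$. Thus $\mathfrak T$ is closed under products, $\mathbf t^{\mathsf T}\mathbf t\in\mathfrak H$, and block Cholesky factorization stays in $\mathfrak T$. The maps $\mathbf x\mapsto\mathbf t^{\mathsf T}\mathbf x\mathbf t$ with invertible $\mathbf t\in\mathfrak T$ therefore act transitively on the cone.

This is a matrix realization, in the sense of [10, section 3], of a homogeneous cone of rank four. Its unit is the identity operator. Its trace is the sum $x_{11}+\cdots+x_{44}$ of the four diagonal scalars.

### 2.2. Solvers and the hypothesis.

A problem is encoded by listing the factors of its cone and giving $\mathcal L$ as the image, under one rational matrix, of the null space of another. Rational linear algebra has Boolean circuits of polynomial size and polylogarithmic depth [4], so the other usual encodings are equivalent for our purposes. Circuits have fan-in two and need not be uniform.

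**Definition 3** (solver). *A solver is a family of Boolean circuits, one for each encoding length $\ell$, rank $r$, and number of digits $L$, that solves centered problems and has size polynomial in $\ell+L$. It has parallel time $\tau(r,L)$ if its depth is at most $\tau(r,L)(\ell+L)^{o(1)}$.*

Suppose that a polynomial-time method takes $\tau(r,L)$ iterations, each consisting of polylogarithmically many rounds of linear algebra on numbers of polynomial length. Then it has parallel time $\tau(r,L)$. Its barrier, directions, and step lengths are unrestricted, and each round may solve polynomially many systems.

A *gate* on a three-element set $J\subseteq\{1,\dots,n\}$ is a map $\Phi:\mathbb F_2^n\to\mathbb F_2^n$ that replaces the bits in $J$ by a function of those bits and leaves the others unchanged. The problem $\mathrm{SEQ}(n,T)$ is to decide, given gates $\Phi_0,\dots,\Phi_{T-1}$, whether
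$$
a_0=0,\qquad a_{t+1}=\Phi_ta_t \tag{2.1}
$$
ends at $a_T=0$. Any computation on $n$ bits takes this form once gates are added to load the input and erase the workspace.

**Hypothesis 1** (sequentiality). *For every $\gamma>0$ there are arbitrarily large integers $k$ for which $\mathrm{SEQ}(n,T)$, with $T=n^k$, has no circuits of size polynomial in $n$ and depth $O(T^{1-\gamma})$.*

This is an unproved worst-case assumption. If it failed, repeated squaring modulo an integer would have a polynomial parallel speedup. That would contradict the assumption behind the time-lock puzzles of Rivest, Shamir, and Wagner [21].

### 2.3. Relaxations of Boolean systems.

Write $\chi_\alpha(b)=(-1)^{\alpha\cdot b}$ for the characters of $\mathbb F_2^N$. In real expressions, bits are read as $0$ or $1$.

Let $\mathcal V$ be the real span of a set of characters containing $1$. A *system* consists of

1. a homogeneous cone $\mathcal K_0$ and a map $\mathbf X:\mathbb F_2^N\to\operatorname{cl}\mathcal K_0$ with coordinates in $\mathcal V$;
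2. a number $\varrho\ge1$ with $\operatorname{tr}\mathbf X(b)\le\varrho$ for all $b$;
3. a finite list of functions in $\mathcal V$, called its *equations*.

A linear functional $Y$ on $\mathcal V$ is *$\zeta$-feasible* if it annihilates the equations and
$$
\zeta\ge0,\qquad Y[1]=1-\zeta,\qquad Y[\mathbf X]+\varrho\zeta\,\mathbf e\in\operatorname{cl}\mathcal K_0 .
$$

**Lemma 1.** *Let $\mathcal K_0$ have rank $r_0$, and let $r\ge r_0+2$. The system determines a centered problem over $\mathcal K_0\times\mathbb R_{++}^{r-r_0}$ with the following properties.*

(i) *If the equations have a common zero, then $\mathrm{opt}=1$.*

(ii) *If every $\zeta$-feasible functional has $\zeta\ge\zeta_0\ge0$, then $\mathrm{opt}\ge1+r\zeta_0/2$.*

*Proof.* For $Y$ annihilating the equations, put $\zeta=1-Y[1]$ and
$$
\mathbf x(Y)=\bigl(\varrho^{-1}Y[\mathbf X]+\zeta\mathbf e,\ \ \zeta+Y[1-\varrho^{-1}\operatorname{tr}\mathbf X],\ \ \zeta,\dots,\zeta\bigr).
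$$
This affine map sends $0$ to the unit, so its image has the form $\mathbf e+\mathcal L$. Moreover, $\operatorname{tr}\mathbf x(Y)=1+(r-1)\zeta$. If $\mathbf x(Y)$ is in the closed cone, then $Y$ is $\zeta$-feasible. This proves (ii) and shows that $\mathrm{opt}\ge1$. For (i), let $Y$ be evaluation at a common zero. $\square$

## 3. Fingerprints with short certificates.

For $A\subseteq\mathbb F_2^n$, let $V(A)$ be the span of $\{\chi_\alpha:\alpha\in A\}$. Let $\Sigma(A)$ be the cone of sums of squares of members of $V(A)$; cf. [9]. We write $jA$ for the $j$-fold sumset. Three facts will be used repeatedly.

1. $\Sigma(A)\,\Sigma(A')\subseteq\Sigma(A+A')$.
2. A positive semidefinite quadratic form in members of $V(A)$ belongs to $\Sigma(A)$.
3. If $A$ is a subspace, then $V(A)$ consists of all functions constant on the cosets of $A^\perp$. Each nonnegative member of $V(A)$ is then in $\Sigma(A)$.

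**Proposition 1.** *For every $\delta>0$ there is a constant $C_0$ with the following property. For $n\ge3$ and $0<\eta\le1/2$, there are a list $I$ of vectors in $\mathbb F_2^n$ and a set $B\subseteq\mathbb F_2^n$, containing $0$ and the members of $I$, such that $|B|\le n^{C_0}\eta^{-1-\delta}$ and the function $g=\operatorname{avg}_{\alpha\in I}\chi_\alpha$ satisfies*
$$
c_i\,\bigl(\eta-g(c)^2\bigr)\in\Sigma(B)\qquad(1\le i\le n). \tag{3.1}
$$

In particular, $g(0)=1$ and $g(c)^2\le\eta$ for $c\ne0$. The proof applies the wide replacement walk of [3, 22], in the shifted form described in [19], to a low-degree extension. A sum-of-squares analysis of Ta-Shma's codes was used for decoding in [20]. Here we need the bound on $|B|$.

*Proof.* Fix an integer $s\ge4$ with $s/(s-3)\le1+\delta$. Let $k=\max\{\lceil\log_2n\rceil,k_0\}$, where $k_0$ is large in terms of $s$. Implied constants depend only on $s$. Put
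$$
d=\lceil\sqrt k\,\rceil,\qquad m=\lceil2k/\log_2k\rceil,\qquad\lambda=k^{2-s},
$$
and let $q$ be the power of two in $[k^s,2k^s)$. Then $d^m\ge n$, $md/q\le\lambda$, and $q^m,q^d\le2^{O(k)}$. Fix $i$; the sets constructed below do not depend on it.

*Step 1: the base code.* Choose distinct points $x^{(1)},\dots,x^{(n)}$ in a grid of side $d$ in $\mathbb F_q^m$. For $c\in\mathbb F_2^n$, let $f_c$ be the polynomial of degree less than $d$ in each variable that equals $c_j$ at $x^{(j)}$ and vanishes on the rest of the grid.

For $v=(x,y)\in\mathbb F_q^m\times\mathbb F_q$, define $\alpha(v)$ by $\alpha(v)\cdot c=\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}(yf_c(x))$. If $z_x(c)$ is the indicator of $f_c(x)\neq0$, then
$$
h:=\operatorname{avg}_v\chi_{\alpha(v)}=\operatorname{avg}_x(1-z_x).
$$

For an axis-parallel line $\Lambda$, the linear forms in $c$ that factor through $f_c|_\Lambda$ form a subspace with at most $q^d$ elements. Let $U$ be the union of these subspaces. Then $|U|\le2^{O(k)}$, every $\alpha(v)$ lies in $U$, and every nonnegative function of a single restriction $f_c|_\Lambda$ lies in $\Sigma(U)$. In particular, $c_i,h\in\Sigma(U)$.

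Put $\rho=1-d/q$. A nonzero restriction has fewer than $d$ roots, so
$$
\operatorname{avg}_{x'\in\Lambda}z_{x'}-\rho z_x\in\Sigma(U)\qquad(x\in\Lambda).
$$
Let $\bar z_j$ be the average of $z_x$ over the points that agree with $x^{(i)}$ in the last $m-j$ coordinates. Averaging the last display gives $\bar z_j-\rho\bar z_{j-1}\in\Sigma(U)$. Since $\bar z_0=c_i$ and $\bar z_m=1-h$, we obtain $1-h-\rho^mc_i\in\Sigma(U)$.

Multiplying by $c_i$ and using $1-\rho^m\le\lambda$ gives $c_i(\lambda-h)\in\Sigma(2U)$. Multiplying further by $\lambda+h$ and by $\sum_{p<j}\lambda^{2(j-1-p)}h^{2p}$ gives
$$
c_i(\lambda^{2j}-h^{2j})\in\Sigma((j+2)U)\qquad(j\ge0). \tag{3.2}
$$

*Step 2: the walk.* The group $\Omega=(\mathbb F_q^m\times\mathbb F_q)^s$ is isomorphic to $\mathbb F_2^\mu$ with $\mu=O(k)$. By [2], there is a list $R$ of at most $(2\mu/\lambda)^2\le k^{2s}$ elements of $\Omega$ over which every nontrivial character has average at most $\lambda$ in absolute value. A *step* from $\omega=(\omega_1,\dots,\omega_s)$ adds a random member of $R$ and then shifts the components cyclically to the left.

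Give $\mathbb R^\Omega$ the inner product of the uniform probability measure. Let $W$ be the transition operator of a step, and let $P$ be the projection onto constants. Then $WP=P$ and $\|W-P\|\le\lambda$. Let $\Pi$ be multiplication by $\chi_{\alpha(\omega_1)}(c)$, and put
$$
F=\Pi W,\qquad F_0=\Pi(W-P).
$$

For a uniform starting point, the first components of the first $s$ points of the walk are independent and uniform. Indeed, once the members of $R$ are fixed, they are translates of $\omega_1,\dots,\omega_s$. Hence $PF^jP=h^jP$ for $j\le s$.

Expand the $s$th power of $F=F_0+\Pi P$ according to the first and last occurrences of $\Pi P=FP$. This gives
$$
F^s=F_0^s+\sum_{j+p+p'=s-1}h^j\,F_0^p\,\Pi P\,F_0^{p'}, \tag{3.3}
$$
a sum of at most $s^2$ terms.

*Step 3: a certificate for $s$ steps.* Let $\varphi=\varphi(c)\in\mathbb R^\Omega$ have entries in $V(S)$ for some set $S$. Both
$$
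\lambda^2\|\varphi\|^2-\|(W-P)\varphi\|^2\qquad\text{and}\qquad\|\varphi\|^2-\|P\varphi\|^2
$$
lie in $\Sigma(S)$. Applying $\Pi$ preserves the norm and replaces $S$ by $S+U$. For $\varphi'=F_0^p\Pi PF_0^{p'}\varphi$, telescoping shows that both $\|\varphi'\|^2$ and $\lambda^{2(p+p')}\|\varphi\|^2-\|\varphi'\|^2$ lie in $\Sigma(S+(p+p'+1)U)$.

When $j+p+p'=s-1$, it follows from (3.2) that
$$
\begin{aligned}
c_i\bigl(\lambda^{2(s-1)}\|\varphi\|^2-\|h^j\varphi'\|^2\bigr)
={}&c_i(\lambda^{2j}-h^{2j})\|\varphi'\|^2\\
&+c_i\lambda^{2j}\bigl(\lambda^{2(p+p')}\|\varphi\|^2-\|\varphi'\|^2\bigr)
\end{aligned}
$$
lies in $\Sigma(S+(s+2)U)$. The same membership holds with $F_0^s\varphi$ in place of $h^j\varphi'$, by telescoping alone.

We combine the terms of (3.3) using the identity
$$
\nu\sum_{l=1}^\nu\|\varphi_l\|^2-\Bigl\|\sum_{l=1}^\nu\varphi_l\Bigr\|^2=\sum_{l<l'}\|\varphi_l-\varphi_{l'}\|^2 .
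$$
Since $s^2\lambda^{s-1}\le\kappa:=k^{-s(s-3)}$, the result is
$$
c_i\bigl(\kappa^2\|\varphi\|^2-\|F^s\varphi\|^2\bigr)\in\Sigma(S+(s+2)U). \tag{3.4}
$$

*Step 4: iteration.* Let $\tau$ be the least integer with $\kappa^{2\tau}\le\eta$. For $0\le p\le\tau$, let $I_p$ list the sums $\sum_{j<sp}\alpha(\omega^{(j)}_1)$ over all walks $\omega^{(0)},\dots,\omega^{(sp)}$, counted with multiplicity. The entries of $F^{sp}\mathbf 1$ lie in $V(I_p)$. Put
$$
I=I_\tau,\qquad B=(I_0\cup\dots\cup I_\tau)+(s+2)U .
$$
Then $g=\langle\mathbf 1,F^{s\tau}\mathbf 1\rangle$, so $\|F^{s\tau}\mathbf 1\|^2-g^2\in\Sigma(I)$. Together with $\tau$ applications of (3.4), this proves (3.1). Finally,
$$
|B|\le2|\Omega|\,|U|^{s+2}k^{2s^2\tau}\le2^{O(k)}(\kappa^{-2}/\eta)^{s/(s-3)}\le n^{C_0}\eta^{-1-\delta}.\qquad\square
$$

## 4. Reusing semidefinite blocks.

Fix $\delta>0$ and integers $n\ge3$ and $1\le D\le T$. Apply Proposition 1 with $\eta=1/(8D)$, and put
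$$
G=g^2,\qquad H=1-G .
$$
The quantity $H(a+b)$ vanishes for $a=b$ and lies in $[1-\eta,1]$ otherwise. It is our measure of error.

Let $E\subseteq\mathbb F_2^n$ be the set of vectors $c$ of Hamming weight $|c|\le3$. Let $\sigma\in(0,1)$ be a rational number with $\sigma^{-4}\ge1+8\eta$. Its value is chosen in section 5.

### 4.1. A quartic form for one gate.

Put
$$
A=\bigl((B+E)\times\{0\}\bigr)\cup(E\times I)\subseteq\mathbb F_2^n\times\mathbb F_2^n ,
$$
so that $|A|\le2n^3|B|$. For a gate $\Phi$, let $p_\Phi(b)\in\{0,1\}^A$ have the coordinates $\alpha\cdot(b,\Phi b)$.

**Lemma 2.** *For each three-element set $J$ there is a positive semidefinite matrix $Z^J$, indexed by $A$ and of trace at most $4\sigma^{-4}$, such that the form*
$$
Q_J(\Delta)=\sum_{\alpha,\alpha'\in A}Z^J_{\alpha\alpha'}\Delta_\alpha^2\Delta_{\alpha'}^2
$$
*satisfies, for all gates $\Phi$ on $J$ and all $a,b\in\mathbb F_2^n$,*
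$$
Q_J\bigl(p_\Phi(b)-p_\Phi(a)\bigr)=\sigma^{-4}H(a+b)-H(\Phi a+\Phi b)-\frac\eta n|a+b|. \tag{4.1}
$$

*Proof.* Let $J=\{i,j,l\}$. The indicator that $c$ does not vanish on $J$ is
$$
d(c)=c_i+(1-c_i)c_j+(1-c_i)(1-c_j)c_l .
$$
On $\mathbb F_2^n\times\mathbb F_2^n$ define
$$
S(c,c')=d(c)\bigl(G(c')-G(c)\bigr)+(\sigma^{-4}-1)H(c)-\frac\eta n|c| .
$$
We claim that $S\in\Sigma(A)$. Omitting the argument $c$, we have
$$
S=d(\eta-G)+\bigl(d\,g(c')\bigr)^2+\eta(6H-d)+\eta\Bigl(2H-\frac{|c|}n\Bigr)+(\sigma^{-4}-1-8\eta)H .
$$
The first term is in $\Sigma(B+E)$ by (3.1), and the second is in $\Sigma(E\times I)$. The last is in $\Sigma(I)$ because $H=\frac12\operatorname{avg}_{\alpha,\alpha'\in I}(\chi_\alpha-\chi_{\alpha'})^2$. For every index $\nu$,
$$
2H-c_\nu=2(1-c_\nu)H+2c_\nu(\eta-G)+(1-2\eta)c_\nu\in\Sigma(B+E).
$$
Averaging over $\nu$ handles the fourth term. Summing over $\nu\in J$ and adding $c_i+c_j+c_l-d\in\Sigma(E)$ handles the third. This proves the claim.

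Write $S=\sum_\mu\phi_\mu^2$ with $\phi_\mu=\sum_{\alpha\in A}\hat\phi_\mu(\alpha)\chi_\alpha$. Since $S(0,0)=0$, the coefficients of each $\phi_\mu$ sum to zero. Thus
$$
\phi_\mu=-2\sum_\alpha\hat\phi_\mu(\alpha)\,\frac{1-\chi_\alpha}2 .
$$
Put $Z^J=4\sum_\mu\hat\phi_\mu\hat\phi_\mu^{\mathsf T}$. By Parseval's identity, its trace is four times the mean of $S$, and $S\le\sigma^{-4}$.

Now take $(c,c')=(a+b,\Phi a+\Phi b)$. Then $(1-\chi_\alpha(c,c'))/2$ is the square of the $\alpha$th coordinate of $p_\Phi(b)-p_\Phi(a)$. Hence the left side of (4.1) equals $S(c,c')$. If $d(c)=0$, then $c'=c$. The factor $d(c)$ may therefore be dropped from the definition of $S$, which gives (4.1). $\square$

The form $Q_J$ is homogeneous and does not depend on $a$. These two properties allow different steps to share it.

### 4.2. Coarse bounds from a cone of rank four.

If $Y$ were an expectation, $\xi$ an indicator, and $m$ a character, we would have $|Y[\xi m]|\le Y[\xi]$. The next lemma enforces any number of such inequalities at rank four, in a weighted sense and with a polynomial loss.

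**Lemma 3.** *Let $N\ge2$, let $w_1,\dots,w_N\in[0,1]$ be squares of rational numbers, and let $M$ be a nonempty set of characters of $\mathbb F_2^N$. There are a chain cone $\mathcal K_1$ and an explicit map $\mathbf X_1:\mathbb F_2^N\to\operatorname{cl}\mathcal K_1$ with the following properties.*

(i) *The dimension of $\mathcal K_1$ and the trace of $\mathbf X_1$ are bounded by a fixed polynomial in $N|M|$. The coordinates of $\mathbf X_1$ lie in the span of the products of at most two bits and at most one member of $M$.*

(ii) *Let $Y$ be linear on this span, and suppose that $Y[\mathbf X_1]+\zeta'\mathbf e\in\operatorname{cl}\mathcal K_1$ with $\zeta'\ge0$. For any $a\in\mathbb F_2^N$, let $\xi_j(b)$ be the indicator of $b_j\ne a_j$, and put*
$$
\Psi=\sum_{j=1}^Nw_jY[\xi_j]+N\zeta' .
$$
*Then $\Psi\ge0$ and*
$$
w_j\,\bigl|Y[\xi_jm]\bigr|\le N|M|\,\Psi\qquad(1\le j\le N,\ m\in M). \tag{4.2}
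$$

*The same statement holds with a product of $2N$ Lorentz cones in place of the chain cone.*

*Proof.* Take $\mathbb E_1=\mathbb E_3=\mathbb R^N$ with basis $(e_j)$, and $\mathbb E_2=\mathbb R^{N\times M}$ with basis $(e_{jm})$. Put
$$
u(b)=\sum_j\sqrt{w_j}\,b_j\,e_j,\qquad v(b)=\sum_{j,m}m(b)\,e_j\otimes e_{jm}\in\mathfrak A_{13}.
$$
Note that $\|v\|^2=N|M|$ for all $b$. Let $\mathbf t(b)\in\mathfrak T$ have first block row $([1],[u],[v],[v\otimes u])$ and all other rows zero. Set $\mathbf X_1=\mathbf t^{\mathsf T}\mathbf t$.

The diagonal entries of $\mathbf X_1$ are $1$, $\|u\|^2$, $N|M|$, and $N|M|\,\|u\|^2$. Its other entries are $u$, $v$, $v\otimes u$, $u\lrcorner v$, $(u\lrcorner v)\otimes u$, and $N|M|\,u$. This proves (i).

For (ii), fix $j$ and $m$, and use the test vector $z$ with blocks
$$
z_2=\pm e_{jm}\otimes e_j,\qquad z_1=-u(a)\otimes z_2,\qquad z_3=-u(a),\qquad z_4=1 .
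$$
With $\Delta=u(b)-u(a)$, the only nonzero block of $\mathbf t(b)z$ is $\Delta\otimes z_2+v(b)\otimes\Delta$. Therefore
$$
z^{\mathsf T}\mathbf X_1(b)z=(1+N|M|)\|\Delta\|^2\pm2\Delta_j^2\,m(b).
$$
Here $\Delta_l^2=w_l\xi_l$ for every $l$, and $\|z\|^2\le2N+2$. Since $Y[z^{\mathsf T}\mathbf X_1z]\ge-\zeta'\|z\|^2$ for both signs,
$$
2w_j\bigl|Y[\xi_jm]\bigr|\le(1+N|M|)\sum_lw_lY[\xi_l]+(2N+2)\zeta'\le(1+N|M|)\Psi .
$$
This gives $\Psi\ge0$ and (4.2).

For the last statement, use for each $j$ the two Lorentz vectors obtained by multiplying $(|M|,(m(b))_{m\in M})$ by $b_j$ and by $1-b_j$. One of these multipliers is $\xi_j$, so
$$
|Y[\xi_jm]|\le|M|\,(Y[\xi_j]+\zeta').
$$
In particular, all the numbers $Y[\xi_l]+\zeta'$ are nonnegative. Hence $0\le w_j(Y[\xi_j]+\zeta')\le\Psi$, and (4.2) follows. $\square$

### 4.3. Many gates in one block.

Let gates $\Phi_0,\dots,\Phi_{T-1}$ on sets $J_0,\dots,J_{T-1}$ be given. We define a system in the variable $b=(b_0,\dots,b_T)$, which has $N=n(T+1)$ bits.

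For $\beta\in\mathbb F_2^n$ and $1\le i\le n+1$, let $\beta^{<i}$ be $\beta$ with its coordinates $i,\dots,n$ set to zero. Let $\Gamma$ be the set of all such truncations of members of $2B+2E$. Let $M_j$ be the set of products of $j$ characters $\chi_\beta(b_t)$ with $\beta\in\Gamma$ and $0\le t\le T$. We take $\mathcal V$ to be the span of $M_6$.

The equations of the system are
$$
\chi_\beta(b_0)-1,\qquad\chi_\beta(b_{t+1})-\chi_\beta(\Phi_tb_t),\qquad\chi_\beta(b_T)-1\qquad(\beta\in I+I,\ 0\le t<T). \tag{4.3}
$$

The map $\mathbf X$ has two kinds of components. The first is the map $\mathbf X_1$ of Lemma 3, in either version, with $M=M_4$. The bits of $b_t$ have weight $\sigma^{4t}$ for $t<T$ and weight zero for $t=T$.

For the second, divide the times $0,\dots,T-1$ into *classes* according to the pair $(t\bmod(D+4),\,J_t)$. We keep a class, possibly empty, for each of the at most $n^3(D+4)$ pairs. For a class $\mathcal C$ put
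$$
y(b)=\sum_{t\in\mathcal C}\sigma^t\,p_{\Phi_t}(b_t)\in\mathbb R^A,\qquad
\psi=\bigl(1,(y_\alpha)_{\alpha\in A},(y_\alpha^2)_{\alpha\in A}\bigr).
$$
The class contributes the single positive semidefinite block $\psi\psi^{\mathsf T}$, of order $2|A|+1$.

To see that these functions lie in $\mathcal V$, note that $\chi_\beta(\Phi_tb_t)$ is $\chi_\beta(b_t)$ times a $\pm1$-valued function of three bits. Its Fourier support is thus in $\beta+E$. If $\|\cdot\|_1$ denotes the sum of the absolute Fourier coefficients, its norm is at most $\sqrt8$. Consequently, each coordinate of $p_{\Phi_t}(b_t)$ lies in the span of $M_1$ and has norm at most $2$.

Since $|y_\alpha|\le T$, we may take $\varrho$ to be an integer of size $(nT)^{O(1)}$ that does not depend on $\sigma$ or on the gates.

Let $a=(a_0,\dots,a_T)$ be the true trajectory (2.1). It is used only in the analysis. Put $\Delta_t=p_{\Phi_t}(b_t)-p_{\Phi_t}(a_t)$.

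**Lemma 4** (reuse). *There are $K_1,K_2\le(nT)^{O(1)}$, independent of $\sigma$ and of the gates, such that every $\zeta$-feasible functional $Y$ satisfies*
$$
\sum_{t<T}\sigma^{4t}\,Y[Q_{J_t}(\Delta_t)]\ \ge\ -K_1\sigma^D\Psi-K_2\sigma^{-4}\zeta, \tag{4.4}
$$
*where*
$$
\Psi=\sum_{t<T}\sigma^{4t}\,Y\bigl[\,|a_t+b_t|\,\bigr]+N\varrho\zeta\ \ge\ 0 .
$$

*Proof.* The number $\Psi$ is that of Lemma 3 with $\zeta'=\varrho\zeta$. Thus it is nonnegative and (4.2) holds.

Consider a nonempty class $\mathcal C$ whose gates act on $J$. We have $((y_\alpha-y_\alpha(a))^2)_{\alpha}=F\psi$ for a constant matrix $F$ whose rows have squared norm at most $6T^4$. Hence $Q_J(y-y(a))=\psi^{\mathsf T}F^{\mathsf T}Z^JF\psi$. Pairing the semidefinite constraint of the class with $F^{\mathsf T}Z^JF$ gives
$$
Y\bigl[Q_J(y-y(a))\bigr]\ge-24\,T^4|A|\,\sigma^{-4}\varrho\zeta . \tag{4.5}
$$

Now $y-y(a)=\sum_{t\in\mathcal C}\sigma^t\Delta_t$. Therefore $Q_J(y-y(a))$ is the sum of $\sum_{t\in\mathcal C}\sigma^{4t}Q_J(\Delta_t)$ and the mixed terms
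$$
\sigma^{t_1+t_2+t_3+t_4}\,Z^J_{\alpha\alpha'}\,
\Delta_{t_1,\alpha}\Delta_{t_2,\alpha}\Delta_{t_3,\alpha'}\Delta_{t_4,\alpha'}, \tag{4.6}
$$
where $t_1,\dots,t_4\in\mathcal C$ are not all equal. Let $t$ be the least of these times. Distinct times in a class differ by at least $D+4$, and $|Z^J_{\alpha\alpha'}|\le4\sigma^{-4}$. The coefficient in (4.6) is thus at most $4\sigma^D\sigma^{4t}$ in absolute value.

Let $\xi_{t,i}$ be the indicator that $b_t$ and $a_t$ differ in bit $i$. Changing one bit at a time gives
$$
\chi_\beta(b_t)-\chi_\beta(a_t)=-2\sum_{i:\,\beta_i=1}\xi_{t,i}\,\chi_{\beta^{<i}}(b_t)\,\chi_{\beta+\beta^{<i}}(a_t).
$$
Hence each coordinate of $\Delta_t$ has the form $\sum_i\xi_{t,i}h_i$, with $h_i$ in the span of $M_1$ and $\sum_i\|h_i\|_1\le4n$.

Apply this to one factor of (4.6) that belongs to time $t$. The other three factors lie in the span of $M_1$ and have norm at most $3$. The product of all four is then a combination of functions $\xi_{t,i}m$ with $m\in M_4$, whose coefficients have absolute sum at most $108n$. By (4.2), the value of $Y$ on (4.6) is at most
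$$
432\,nN|M_4|\,\sigma^D\Psi
$$
in absolute value.

All classes together have at most $T^4|A|^2$ mixed terms, and at most $T$ classes are nonempty. Summing (4.5) over these classes proves (4.4) with
$$
K_1=432\,nN|M_4|T^4|A|^2,\qquad K_2=24\,T^5|A|\varrho .\qquad\square
$$

## 5. Lower bounds.

### 5.1. The reduction.

The first theorem is unconditional. Its implied constants depend only on $\delta$.

**Theorem 1.** *For every $\delta>0$ there is a constant $C\ge1$ with the following property. Let $n\ge3$, $1\le D\le T$, and $r\ge n^CD^{2+\delta}$ be integers. A circuit of size $(nTr)^{O(1)}$ and depth $\log^{O(1)}(nTr)$ maps each instance of $\mathrm{SEQ}(n,T)$ to a centered problem of rank $r$ such that*
$$
\mathrm{opt}=1\quad\text{if }a_T=0,\qquad
\mathrm{opt}\ge1+r\,2^{-C(T/D)\log_2(nT)}\quad\text{if }a_T\ne0 .
$$
*The cone is a product of positive definite cones and one chain cone. If $r\ge n^CD^{2+\delta}+8nT$, it may instead be taken to be a product of positive definite and Lorentz cones.*

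*Proof.* Use the system of section 4.3 with
$$
\sigma=(1+1/D)^{-\nu},\qquad\nu=\lceil\log_2(8nDK_1)\rceil=O(\log(nT)).
$$
Then $\sigma^{-4}\ge1+8\eta$, as required. Since $(1+1/D)^D\ge2$, we also have $K_1\sigma^D\le\eta/n$.

The semidefinite blocks have total order at most $n^3(D+4)(2|A|+1)\le n^{O(1)}D^{2+\delta}$. The cone of Lemma 3 has rank four, or rank $4N\le8nT$ in the Lorentz version. For $C$ large enough, Lemma 1 therefore gives a centered problem of rank $r$.

If $a_T=0$, the trajectory $a$ is a common zero of (4.3), so $\mathrm{opt}=1$.

Suppose that $a_T\ne0$, and let $Y$ be $\zeta$-feasible with $\zeta\le1/2$. Put $\epsilon_t=Y[H(a_t+b_t)]$. The Fourier support of $H$ lies in $I+I$. Hence (4.3) gives
$$
\epsilon_0=0,\qquad
\epsilon_{t+1}=Y[H(\Phi_ta_t+\Phi_tb_t)],\qquad
\epsilon_T=H(a_T)(1-\zeta)\ge\tfrac14 .
$$
By (4.1), the left side of (4.4) equals
$$
\sum_{t<T}\sigma^{4t}(\sigma^{-4}\epsilon_t-\epsilon_{t+1})-\frac\eta n(\Psi-N\varrho\zeta)
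=-\sigma^{4T-4}\epsilon_T-\frac\eta n(\Psi-N\varrho\zeta).
$$
Since $\Psi\ge0$ and $K_1\sigma^D\le\eta/n$, Lemma 4 yields $\sigma^{4T}\epsilon_T\le(N\varrho+K_2)\zeta$. Thus
$$
\zeta\ge\zeta_0:=\frac{\sigma^{4T}}{4(N\varrho+K_2)} .
$$
This inequality also holds when $\zeta>1/2$. As $\log_2(1/\sigma)\le2\nu/D$ and $D\le T$, we have $\log_2(2/\zeta_0)=O((T/D)\log(nT))$. Lemma 1(ii) gives the stated bound on $\mathrm{opt}$.

It remains to bound the cost of the reduction. The cone, the sets $A$ and $M_j$, the products of the characters involved, and the powers of $\sigma$ do not depend on the gates. They have descriptions of polynomial length and are wired into the circuit. The Fourier coefficients of $p_{\Phi_t}$ and of (4.3) are read from the description of $\Phi_t$. Every remaining datum is a sum of polynomially many products of boundedly many such numbers and class indicators. All the data are therefore computed in polynomial size and polylogarithmic depth. $\square$

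### 5.2. Optimality of the product.

**Theorem 2.** *Assume Hypothesis 1, and let $\theta>0$ and $\gamma\in(0,1)$.*

(i) *No solver has parallel time $(\sqrt r\,L)^{1-\gamma}$ on the centered homogeneous cone problems with $L=\lceil r^\theta\rceil$.*

(ii) *If $\theta\le1/2$, the same is true for the problems over products of positive definite and Lorentz cones.*

*Proof.* Suppose that such a solver exists. Let $C$ be the constant of Theorem 1 for $\delta=\gamma$. Take any integer $k\ge(C+1)(1+2\theta)/\gamma$, and for large $n$ put
$$
T=n^k,\qquad D=\lceil T^{1/(1+2\theta)}\rceil,\qquad r=\lceil D^{2+2\gamma}\rceil,\qquad L=\lceil r^\theta\rceil .
$$
Then $D^\gamma\ge n^{C+1}$, so $r\ge n^{C+1}D^{2+\gamma}$ and Theorem 1 applies. If $\theta\le1/2$, then $T\le D^2$, and its Lorentz version applies as well. Moreover,
$$
L\ge D^{2\theta}D^{2\theta\gamma}\ge(T/D)\,D^{2\theta\gamma}>C(T/D)\log_2(nT).
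$$
Solving the resulting problem to $L$ digits therefore decides $\mathrm{SEQ}(n,T)$.

We have $\sqrt r\,L=O(D^{(1+\gamma)(1+2\theta)})=O(T^{1+\gamma})$. The reduction, the solver, and one comparison thus form a circuit of polynomial size and depth $T^{1-\gamma^2+o(1)}$. This holds for all large $k$, contrary to Hypothesis 1 with $\gamma^2/2$ in place of $\gamma$. $\square$

**Corollary 1.** *Assume Hypothesis 1. For every $c\ge1$ and $\gamma\in(0,1/2]$, no solver for centered homogeneous cone problems has parallel time*
$$
r^{1/2-\gamma}L+r^cL^{1-\gamma}.
$$

*Proof.* Take $\theta=c/\gamma$. For $L=\lceil r^\theta\rceil$, the displayed quantity is $O(r^{1/2-\gamma}L)=O((\sqrt r\,L)^{1-\gamma'})$, where $\gamma'=\gamma/(\theta+1/2)$. Apply Theorem 2. $\square$

### 5.3. Fixed rank.

The chain cone alone encodes circuits of any width, at a cost of logarithmically many digits per gate.

**Theorem 3.** *The evaluation of a Boolean circuit with $N$ nodes reduces, by a uniform reduction of polynomial size and polylogarithmic depth, to solving a centered problem of rank six to $O(N\log N)$ digits. In particular, solving centered problems of rank six to $L$ digits, with $L$ given in unary, is P-hard.*

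*Proof.* We may assume that $N\ge2$, that each node is a constant or the NAND of two earlier nodes, and that node $N$ is the output. Let $a\in\mathbb F_2^N$ list the true values. Use the equation $b_j-a_j$ for a constant node, $b_j-1+b_pb_q$ for a NAND node with inputs $p,q$, and finally $b_N-1$.

Let $\mathbf X$ be the chain cone map of Lemma 3, with $M$ consisting of $1$ and the $N$ one-bit characters. Take $w_j=\sigma^{2j}$, where $\sigma$ is the largest power of $1/2$ with $4\sigma^2N^2|M|\le1$. Take $\varrho=N^{O(1)}$, and apply Lemma 1 with $r=6$. All data are given by explicit formulas of bounded degree in the powers of $\sigma$. If $a_N=1$, then $\mathrm{opt}=1$.

Let $Y$ be $\zeta$-feasible. For a constant node, $Y[\xi_j]=0$. For a NAND node,
$$
\pm Y[\xi_j]=Y\bigl[(b_p-a_p)b_q+a_p(b_q-a_q)\bigr].
$$
Here $b_p-a_p=\pm\xi_p$ and $b_q-a_q=\pm\xi_q$, with constant signs. In both cases (4.2) gives
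$$
w_j\bigl|Y[\xi_j]\bigr|\le2\sigma^2N|M|\,\Psi\le\frac{\Psi}{2N}.
$$
Summing over $j$ shows that $\Psi\le2N\varrho\zeta$. If $a_N=0$, then $Y[\xi_N]=1-\zeta$, so $\sigma^{2N}(1-\zeta)\le\varrho\zeta$. Hence $\zeta\ge2^{-O(N\log N)}$, and Lemma 1(ii) completes the proof. $\square$

## 6. Conclusion.

A homogeneous cone of rank $r$ can carry out nearly $\sqrt r$ steps of a small-memory computation for each digit of accuracy, and it can sustain this for any polynomial number of digits. Under Hypothesis 1, the $O(\sqrt r\log(1/\varepsilon))$ bound of [7] therefore admits no polynomial improvement by algorithms whose iterations have polynomial work and polylogarithmic depth. The hard problems have dimension much larger than their rank, so bounds that depend polynomially on the dimension are not excluded.

Two questions are left open.

1. For symmetric cones, the product bound is proved only when $\log(1/\varepsilon)\le\lceil\sqrt r\,\rceil$, and the proof uses Lorentz cones of large dimension. Does it hold for semidefinite programming alone, with $r$ the order of the matrices?
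2. The factor $n^C$ in Theorem 1 is the reason that Hypothesis 1 concerns small memory. Does the product bound follow from the sequentiality of general circuit evaluation?
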